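\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\tb}{\bar\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{With many sparsely firing afferents, STDP provably learns a close-to-optimal detector of a rare spike pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In simulations, a leaky integrate-and-fire (LIF) neuron with spike-timing-dependent plasticity (STDP) discovers a spike pattern that repeats in Poisson noise, and can become a close-to-optimal detector of it. It succeeds less often when presentations are spaced out. Here we prove that this learning takes place, and we find how rare the pattern can be. We treat the continuous-time model with threshold, reset, positive jitter and clipped weights, started from equal weights. We assume that the number $N$ of afferents is large, that their activity is sparse enough, that the STDP time constant equals the membrane time constant $\tau$, and that depression is tuned to slightly exceed mean potentiation. Let the interval between presentations be anywhere from $N^{\eps}\tau$ to $N^{1-\eps}\tau$. After $N^{\eps/3}$ presentations the weights, read with a suitable threshold, separate the pattern from the noise. After $\sqrt N$ presentations the neuron itself fires once per presentation and at no other time. After $N$ presentations it is, to any prescribed accuracy, the coincidence detector of an initial window of the pattern, whose length is set by the threshold. The last two properties persist for any polynomial time. For small jitter and a suitable window, the signal-to-noise ratio reaches $0.9\sqrt N$, while no weights give more than $(1+o(1))\sqrt N$. Conversely, at intervals of $N^{1+\eps}\tau$ with random onsets, no learner with $O(N\log N)$ bits of memory succeeds in $N^{\eps/3}$ presentations. To leading exponent, the synapses of one STDP neuron thus pick up patterns as rare as any device of the same size can learn so quickly.
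\end{abstract}

\noindent\textbf{Keywords:}\\
STDP, integrate-and-fire neuron, frozen noise, coincidence detection, convergence theorem, memory-bounded learning

\section{Introduction}

Listeners come to recognize a sample of noise after hearing it a few times, without being told that it repeats \citep{Agus}. \citet{MGT} showed by simulation that a single neuron with STDP can do something similar with spike trains. \citet{M16} then computed the signal-to-noise ratio (SNR) of a family of coincidence detectors, and found by a parameter search that STDP often reaches the best of them. He also noticed that success depends on the presentation rate: in his better setting, it fell from 87\% to 43\% when the interval was doubled to 800~ms. This leaves two questions. Can one prove that the neuron finds the pattern and becomes that detector? And is the need for frequent presentations a defect of STDP, or does any learner of the same size share it?

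Existing analyses address other parts of the problem. \citet{Gilson} study the mean drift of the weights for a Poisson neuron, and \citet{Aceituno} study latency reduction under a fixed repeated input. Convergence results are available for averaged learning with a teacher \citep{Legenstein}, and for selecting the most active afferent \citep{Dexheimer}. The closest work is that of \citet{Danesh}. Starting from a trained detector with binary weights, they derive its window and its margin, and test the formulas numerically. They also observe that dense early firing favors the afferents of the pattern. As far as we know, there is no proof that an untrained LIF neuron acquires the pattern and keeps it.

We give such a proof for the neuron and the rule of \citet{M16}. It holds for large $N$, sparse activity, positive jitter, equal membrane and STDP time constants, and nearly balanced depression. Presentations may be from $N^{\eps}$ to $N^{1-\eps}$ membrane time constants apart. The proof follows the actual random trajectory, from equal weights to the final detector, for any polynomial time (Theorem~\ref{thm:main}). We first establish two limits against which to measure it: one on the SNR of any weight vector, and one on the rarity that any learner with bounded memory can tolerate.

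\section{Formal description of the problem}

Time is measured in units of $\tau$. There are $N$ afferents of rate $f$. The jitter is $T>0$ and the pattern duration is $L>4T$. The pattern $\Pi=(\Pi_1,\dots,\Pi_N)$ consists of independent Poisson processes of rate $f$ on $[0,L]$, drawn once. It is presented at times $b_1<b_2<\cdots$, chosen independently of all spikes, with
\begin{equation}\label{eq:gaps}
D/2\le b_k-b_{k-1}\le 2D\qquad(b_0=0).
\end{equation}
Afferent $i$ emits the spikes $b_k+\Pi_i$ in each window $[b_k,b_k+L]$, $k\ge1$. At all other times, negative ones included, it emits fresh Poisson spikes of rate $f$. Every spike arrives after an independent delay, uniform on $[0,2T]$. This is the jitter of \citet{M16}, shifted by $T$. We apply it to the background too, so the population rate does not reveal the onsets.

Let $\varphi$ be the density of the delay, and put
\[
\kappa(t)=\int_0^t e^{-(t-s)}\varphi(s)\,ds,\qquad H(t)=\int_0^t\kappa .
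\]
The kernel $\kappa$ vanishes for $t\le0$ and increases on $[0,2T]$. For $t>0$ we have $0<\kappa(t)\le\min(1,t/2T)$ and $1-e^{-(t-2T)}\le H(t)<1$.

Write $\nu_i(s)=|\Pi_i\cap[0,s]|$, $\pi_i(s)=\nu_i(s)-fs$, and $\pi_i[h]=\sum_{s\in\Pi_i}h(s)-f\int_0^Lh$. Dropping the index $i$ gives a vector in $\mathbb R^N$, and $\|\cdot\|$ is the Euclidean norm. The trace of afferent $i$ is $x_i(t)=\sum e^{-(t-s)}$, summed over its arrivals $s\le t$. Given $\Pi$, the mean of $x(t)$ is
\[
\bar x(t)=f\one+\sum_{k\ge1} y(t-b_k),\qquad y(\ell)=\pi[\kappa(\ell-\cdot)],
\]
and we put $\xi=x-\bar x$. With fixed weights $w$ and no threshold, the potential is $\ip{w}{x(t)}$. In noise it has mean $f\ip w\one$ and variance $f\|w\|^2/2$. As in the calculation of \citet{M16}, we compare the peak of the mean response with this noise:
\[
\SNR(w)=\frac{\max_\ell\ip{w}{y(\ell)}}{\|w\|\sqrt{f/2}} .
\]
His Strategy~\#1 with window $[0,\Delta t]$ is the vector $w^*$ with $w_i^*=1$ if $\nu_i(\Delta t)\ge1$, and $w^*_i=0$ otherwise.

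We let $N\to\infty$ with $f,T,L,\Delta t$ fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We write $\tO(X)$ for a quantity of absolute value at most $X(\log N)^C$, with $C$ constant, and we omit terms of size $N^{-\omega(1)}$. The letter $c$ denotes positive constants. We use Bernstein's inequality, also in its martingale form \citep{Freedman,vdG}: a martingale started at $0$, with jumps at most $a$ in absolute value and predictable quadratic variation at most $\sigma^2$, exceeds $z$ with probability at most $\exp(-z^2/(2\sigma^2+2az))$.

\begin{lemma}\label{lem:pattern}
W.o.p., $\max_i|\Pi_i|\le\log N$, and for all functions $h,h'$ of bounded variation on $[0,L]$,
\[
\tfrac1N\ip{\one}{\pi[h]}=\tO(N^{-1/2}|h|_*),\qquad
\tfrac1N\ip{\pi[h]}{\pi[h']}=f\!\int_0^L\!hh'+\tO(N^{-1/2}|h|_*|h'|_*).
\]
Here $|h|_*$ is $\sup|h|$ plus the total variation of $h$.
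\end{lemma}
\begin{proof}
The first claim is a Poisson tail bound. Truncate the counts at $\log N$, and apply Bernstein's inequality to $\sum_i\nu_i(s)$ and $\sum_i\nu_i(s)\nu_i(s')$ on a grid of mesh $1/N$. Both sums are monotone, so the estimates extend to all $s,s'$. This treats indicators of intervals. Integration by parts gives the general case.
\end{proof}

Since the lemma is uniform in $h$, it applies to functions that depend on the course of learning.

\section{Two theoretical limits}

\subsection{Bounding the SNR}

\begin{proposition}\label{prop:snr}
W.o.p., every nonzero $w\in\mathbb R^N$ has $\SNR(w)\le(1+o(1))\sqrt N$. For $0<\Delta t\le L$,
\begin{equation}\label{eq:snr1}
\SNR(w^*)=(1+o(1))\,v_{\max}\,e^{-f\Delta t}\sqrt{\frac{2Nf}{1-e^{-f\Delta t}}},\qquad
v_{\max}=\max_\ell\int_0^{\Delta t}\kappa(\ell-s)\,ds .
\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:pattern} gives $\|y(\ell)\|^2\le Nf\int\kappa^2+o(N)$. Since $\kappa$ is an average of translates of $e^{-t}1_{t\ge0}$, we have $\int\kappa^2\le1/2$. The Cauchy--Schwarz inequality gives the first claim.

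There are $N(e^{-f\Delta t}+o(1))$ unselected afferents. For each of them, $y_i(\ell)$ is $-f\int_0^{\Delta t}\kappa(\ell-s)ds$ plus a centered contribution from $(\Delta t,L]$, independent of the selection. By Lemma~\ref{lem:pattern}, applied to these afferents, those contributions sum to $o(N)$. Since also $\ip{\one}{y(\ell)}=o(N)$, Equation~\eqref{eq:snr1} follows.
\end{proof}

Equation~\eqref{eq:snr1} is the formula of \citet{M16}. As $f,T\to0$, its coefficient of $\sqrt N$ tends to $(1-e^{-\Delta t})\sqrt{2/\Delta t}$, which exceeds $0.902$ at $\Delta t=1.26$. Strategy~\#1 is then within 10\% of the best weights of any sign. \citet{MK} estimated a similar cost for binary weights.

\subsection{Bounding the interval between presentations}

A \emph{learner with $S$ bits} is any causal randomized device whose state at each time $kD$ takes at most $2^S$ values. It may have a clock, and unlimited resources between these times. Let $D\ge4L$ and $n=\lfloor D/2L\rfloor$. For $1\le k\le K$, set $b_k=kD+J_kL$, with the $J_k$ independent and uniform on $\{0,\dots,n-1\}$. This schedule satisfies \eqref{eq:gaps}. At time $(K+1)D$ the learner receives a new recording, containing either one presentation or only noise, and must say which.

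\begin{proposition}\label{prop:lower}
The hit probability of a learner with $S$ bits exceeds its false alarm probability by at most $3K\sqrt{SL/D}$.
\end{proposition}
\begin{proof}
Let $\mathsf H_k$ be the experiment in which the first $k$ presentations are replaced by noise. We compare $\mathsf H_{k-1}$ with $\mathsf H_k$. Let $\mathsf M$ be the state at time $(k+1)D$. Let $\mathsf B$ list the spikes emitted in the preceding $2T$ time units, with their delays. Given $(\mathsf M,\mathsf B,\Pi)$, the two experiments continue in the same way.

In $\mathsf H_k$, let $\mathsf X_j$ be the spikes emitted in the slot $kD+[jL,(j+1)L]$, shifted to $[0,L]$. These $n$ variables are independent of each other and of $\mathsf B$, and each has the law of $\Pi$. Their mutual informations with $(\mathsf M,\mathsf B)$ therefore satisfy
\[
\sum_jI(\mathsf M,\mathsf B;\mathsf X_j)\le I(\mathsf M;\mathsf X_0,\dots,\mathsf X_{n-1}\mid\mathsf B)\le S\log2 .
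\]
In $\mathsf H_k$, $\Pi$ is independent of $(\mathsf M,\mathsf B)$. In $\mathsf H_{k-1}$, the triple $(\mathsf M,\mathsf B,\Pi)$ has the law that $(\mathsf M,\mathsf B,\mathsf X_{J_k})$ has in $\mathsf H_k$. By the inequalities of Pinsker and Jensen, the two laws of the triple are within $\sqrt{S\log2/(2n)}$ in total variation.

In $\mathsf H_K$ the final state is independent of $\Pi$, and one presentation of an unknown Poisson pattern has the law of noise. There, the hit and false alarm probabilities are equal. In $\mathsf H_0$ they thus differ by at most $2K\sqrt{S\log 2/(2n)}$. Finally, $n\ge D/4L$.
\end{proof}

This is a relative of the needle problem for data streams. When each slot holds the pattern independently, stronger bounds are known \citep{Lovett,Braverman}. The standard hybrid argument above covers spaced presentations and is enough for our purpose. If $S=\tO(N)$ and $D\ge N^{1+\eps}$, then $N^{\eps/3}$ presentations give a vanishing advantage.

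\section{STDP comes close to both limits}

\subsection{Set-up}

The potential $V$ starts from $0$ at time $0$, decays at rate $1$, and jumps by $w_i$ at each arrival from afferent $i$. When it reaches $\theta$, the neuron fires, $V$ is reset to $0$, and all weights are updated:
\begin{equation}\label{eq:rule}
w_i\leftarrow\clip\big(w_i+\delta\,x_i(t)+w^{\rm out}\big).
\end{equation}
Here $\clip$ is the projection on $[0,1]$. This is the rule of \citet{M16} with $\tau_{\rm pre}=\tau$: additive all-to-all potentiation, and the homeostatic depression of \citet{Kempter}.

Choose a window length $\Delta t$ with $4T<\Delta t<L$, and $0<\eps\le1/2$. Set
\begin{equation}\label{eq:param}
\tb=H(\Delta t),\quad \theta=Nf\tb,\quad \delta=N^{-1/2},\quad w^{\rm out}=-\delta(f+\gamma),\quad \gamma=\frac{N^{\eps/2}}{\min(D,\sqrt N)} .
\end{equation}
All weights start at the same constant $w_0\in(\tb,1)$. Without jitter, the relation between $\theta$ and $\Delta t$ would be the window formula of \citet{Danesh}.

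\subsection{Results: storage, selectivity and convergence}

\begin{theorem}\label{thm:main}
Let $0<4T<\Delta t<L$ and $\eta>0$. There is $f_0=f_0(T,L,\Delta t,\eta)>0$ with the following property. Fix $0<f\le f_0$, $0<\eps\le1/2$ and $A\ge3$. Let $N^\eps\le D\le N^{1-\eps}$, let the onsets satisfy \eqref{eq:gaps}, and use the parameters \eqref{eq:param}. Then the following hold w.o.p., up to time $N^A$.
\begin{enumerate}
\item[(i)] Let $K=\lceil N^{\eps/3}\rceil$, and let $w$ be the weights at any time in $[b_K+(\log N)^2,b_{K+1}]$. Then $\SNR(w)\ge N^{\eps/4}$. On a new recording of length at most $N^A$, the test $\ip w{x(t)}>f\ip w\one+N^{1/2+\eps/4}$ w.o.p.\ detects a presentation, and w.o.p.\ stays silent if there is only noise.
\item[(ii)] From presentation $\lceil\sqrt N\rceil$ on, the neuron fires exactly once in each window $[b_k,b_k+L]$ and at no other time.
\item[(iii)] From presentation $N$ on, its latency is within $\eta$ of $\Delta t$. Uniformly in $i$, $w_i=1-o(1)$ if $\Pi_i$ meets $[0,\Delta t-\eta]$, and $w_i=o(1)$ if $\Pi_i$ misses $[0,\Delta t+\eta]$. Moreover $\SNR(w)\ge(1-\eta)\,\SNR(w^*)$.
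\end{enumerate}
\end{theorem}

Take $\Delta t=1.26<L$, then $T$ and $\eta$ small, then $f$ small. By Proposition~\ref{prop:snr}, the learned detector has $\SNR\ge0.9\sqrt N$.

To compare with Proposition~\ref{prop:lower}, round the weights, the traces and $V$ to multiples of $N^{-A-10}$ at the times $kD$, and cap the traces at $N$. The neuron is then a learner with $O(N\log N)$ bits. The rounding changes the identities below by $O(N^{-8})$, which all the estimates absorb. So $N^{\eps/3}$ presentations suffice for its synapses when $D=N^{1-\eps}$, and for no learner of that size when $D=N^{1+\eps}$.

The rest of this section proves the theorem, in three stages. First the neuron fires tonically, and its weights accumulate a faint copy of the pattern. Then it falls silent in noise and locks to the onset. Finally its latency \emph{increases}, and it recruits afferents until the window has length $\Delta t$.

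\subsection{Reducing the potential to its mean}

We condition on the onsets and on a pattern satisfying Lemma~\ref{lem:pattern}. Put $\lambda=(\log N)^2$, and call $[b_k,b_k+\lambda]$ the $k$-th \emph{exposure}. Outside exposures $\bar x=f\one$, up to omitted terms. We use two scales, $d_1=N^{-1/2+\eps/4}$ and $g_0=1/(\gamma D)$. The assumptions give
\begin{equation}\label{eq:scales}
N^{-1/2+\eps/2}\le\gamma\le N^{-\eps/2},\qquad N^{-1/2+\eps/2}\le g_0\le N^{-\eps/2}.
\end{equation}
For the current weights, define
\[
v=\frac V{Nf},\qquad m=\frac{\ip w\one}N,\qquad d=\tb-m,\qquad G(s)=\frac{\ip w{\pi(s)}}{Nf},
\]
with $G=0$ before $0$ and $G=G(L)$ after $L$. Thus $d$ is the distance from the noise mean to the threshold. At latency $\ell$ after an onset, set
\begin{equation}\label{eq:RE}
R(\ell)=\frac{G(\ell)-G(\ell-2T)}{2T},\qquad E(\ell)=\frac{\ip w{y(\ell)}}{Nf}=\int_0^\ell e^{-(\ell-s)}R(s)\,ds .
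\end{equation}
Then $\rho=m+R$ is the weighted arrival rate divided by $Nf$, and $\mu=m+E=\ip w{\bar x}/Nf$ satisfies $\mu'=\rho-\mu$. We write $\mu$ and $\rho$ as functions of time or of latency, as convenient.

Let $\mathcal P$ consist of the coordinate vectors, of $\one$, and of the $O(N)$ distinct vectors $\nu(s)$.

\begin{lemma}\label{lem:fluct}
W.o.p., up to time $N^A$, we have $x_i(t)=\tO(1)$, the neuron fires $O(1)$ times per unit time, and $\ip p{\xi(t)}=\tO(\|p\|)$ for all $p\in\mathcal P$. If $t'$ is the last reset before $t$, or $0$ if there is none, then
\begin{equation}\label{eq:v}
v(t)=\mu(t)-e^{-(t-t')}\mu(t')+\tO(N^{-1/2})=\int_{t'}^te^{-(t-s)}\rho(s)\,ds+\tO(N^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
For a fixed vector $p$, $\ip p{\xi(t)}$ is a centered sum of independent contributions bounded by $\|p\|$, with variance $\tO(\|p\|^2)$. Apply Bernstein's inequality on a grid of mesh $1/N$. Each cell contains $\tO(1)$ arrivals in all, so the bound extends to every $t$. Coordinate vectors give the bound on $x_i$. There are $O(N)$ arrivals per unit time, and each output spike needs at least $\theta$ of them. This bounds the firing rate.

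The weights are constant between resets, so $V(t)=\ip w{x(t)}-e^{-(t-t')}\ip w{x(t')}$ exactly. It suffices to show that $\ip w{\xi(s)}=\tO(\sqrt N)$ for $s\in[t-\lambda,t]$. Let $w^-$ be the weights at time $\lfloor t\rfloor-3\lambda$ (the initial weights if this time is negative). Up to omitted terms, $\xi(s)$ depends only on spikes emitted after that time, which are independent of $w^-$. The first part of the proof then gives $\ip{w^-}{\xi(s)}=\tO(\sqrt N)$. Finally $\|w-w^-\|_\infty=\tO(\delta)$, so $\ip{w-w^-}{\xi(s)}=\tO(\delta N)=\tO(\sqrt N)$.
\end{proof}

We note two consequences. If $d\ge d_1$, the neuron cannot fire outside exposures. Also, the average of the $x_i(t)$ is always $f+\tO(N^{-1/2})$, so
\begin{equation}\label{eq:step}
\text{an update without clipping increases $d$ by $(1+o(1))\gamma\delta$.}
\end{equation}
Clipping at $1$ can only increase $d$ further.

\subsection{First stage: tonic firing stores the pattern}

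The first stage ends at the first time of the form $b_k-\lambda$ at which $d\ge d_1$. Call that index $k_1$. Let $t_1,\dots,t_n$ be the first $n$ output spikes, all in this stage, and put $t_0=0$. We assume that the first $n-1$ updates involved no clipping, and will show that the $n$-th involves none either.

By \eqref{eq:step}, $n=O(1/\gamma\delta)$. While $d\le-d_1$, Equation~\eqref{eq:v} shows that interspike intervals are at most $3\lambda$. This part of the stage therefore contains $\tO(1/\gamma\delta D)=\tO(g_0/\delta)$ presentations. Once $d\ge d_1$, at most one exposure remains in the stage, hence only $\tO(1)$ spikes. So $d\le2d_1$ throughout, and $O(d_1/\gamma\delta)$ spikes occur with $d>-d_1$.

Call an interval $[t_{j-1},t_j]$ \emph{clean} if it meets no exposure and $d\le-d_1$ inside it. By \eqref{eq:scales}, the number of other intervals is $\tO(N^{-\eps/4}/\delta)$.

The firing times depend on the noise, so the terms $\xi(t_j)$ are not centered. The next lemma shows that they still cancel. This is what allows intervals $D$ far beyond $\sqrt N$.

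\begin{lemma}\label{lem:tonic}
W.o.p., for all such $n$, the vector $\Xi=\delta\sum_{j\le n}\xi(t_j)$ satisfies $\ip p\Xi=\tO(N^{-\eps/4}\|p\|)$ for every $p\in\mathcal P$.
\end{lemma}
\begin{proof}
Scale $p$ to norm $1$ and put $X_j=\ip p{\xi(t_j)}=\tO(1)$. The spikes with $d>-d_1$ contribute $\tO(d_1/\gamma)$ to $\ip p\Xi$, so we may discard them. For the others, let $m_j$ be the mean weight on $(t_{j-1},t_j)$, and put
\[
q_j=1-\tb/m_j\ge d_1,\qquad \omega_j=1/(1-q_j)=m_j/\tb .
\]
Both are known at time $t_{j-1}$.

The background arrivals form Poisson processes of intensity at most $f$. Let $M(t)$ be the compensated sum of $p_i$ over these arrivals. It is a martingale for the filtration that reveals them in time and knows all the delays of pattern spikes from the start. The $t_j$ are stopping times for this filtration. Define
\[
Y_j=q_j\int_{t_{j-1}}^{\min(t_j,\;t_{j-1}+1+\log(1/q_j))}e^{s-t_{j-1}}\,dM(s).
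\]
The factor $q_je^{s-t_{j-1}}$ is predictable and bounded, and its square has bounded integral. Hence w.o.p.\ $Y_j=\tO(1)$ and $\sum_{j\le n}\omega_jY_j=\tO(\sqrt n)$, for all $j$ and $n$.

On a clean interval, \eqref{eq:v} and $v(t_j)=\tb+O(1/N)$ give $e^{-(t_j-t_{j-1})}=q_j+\tO(N^{-1/2})$. In particular the integral defining $Y_j$ runs up to $t_j$, and
\[
X_j=e^{-(t_j-t_{j-1})}\big(X_{j-1}+Y_j/q_j\big)=q_jX_{j-1}+Y_j+r_j,\qquad r_j=\tO(N^{-1/2}/q_j).
\]
On the other intervals, $X_j=q_jX_{j-1}+Y_j+r_j$ holds trivially with $r_j=\tO(1)$. Rearranging,
\[
X_{j-1}=\omega_j(X_{j-1}-X_j)+\omega_jY_j+\omega_jr_j .
\]
The $\omega_j$ are bounded and decreasing, so the first terms on the right sum to $\tO(1)$, by summation by parts. By \eqref{eq:step}, $\sum_j1/q_j=\tO(1/\gamma\delta)$. Altogether,
\[
\delta\sum_jX_j=\tO\big(\sqrt{\delta/\gamma}+N^{-1/2}/\gamma+N^{-\eps/4}\big)=\tO(N^{-\eps/4}).\qedhere
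\]
\end{proof}

Before clipping, the $n$-th update gives
\[
w=(w_0-n\gamma\delta)\one+\pi[g]+\Xi,\qquad g(s)=\delta\sum_{j\le n}\sum_k\kappa(t_j-b_k-s)\ge0 .
\]
Only spikes within exposures contribute to $g$, so $|g|_*=\tO(N^{-\eps/4})$. With Lemma~\ref{lem:tonic}, this shows that all weights equal $m+o(1)$. Since $\tb-o(1)\le m\le w_0$, no clipping occurs, which completes the induction. Lemmas~\ref{lem:pattern} and~\ref{lem:tonic} now give
\begin{equation}\label{eq:G1}
G(s)=\int_0^sg+\tO(N^{-1/2}),\qquad\text{hence}\qquad E(2T)\ge H(2T)\min_{[0,L]}g-\tO(N^{-1/2}).
\end{equation}

Next we bound $g$ from below. While $m\ge(w_0+\tb)/2$, we have $\mu=m+o(1)$, so interspike intervals are at most a constant $C_1$. This part of the stage has at least $c/\gamma\delta$ spikes. As the firing rate is bounded, it covers at least $cg_0/\delta\ge cN^{\eps/2}$ exposures. For each of them and each $s\in[0,L]$, some spike falls in $b_k+s+[2T,2T+C_1]$. Each therefore adds at least $c\delta$ to $g(s)$.

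After $K$ exposures, \eqref{eq:G1} gives $\ip w{y(2T)}\ge cN^{1/2+\eps/3}$. Also $\|w\|\le\sqrt N$, and on a new recording $\ip w\xi=\tO(\sqrt N)$ w.o.p. This proves (i).

By the time $d>-d_1$, we have $g\ge cg_0$ on $[0,L]$, and $g_0/d_1\ge N^{\eps/4}$. From then until the end of the stage, the neuron fires in every interval $[b_k-\lambda,b_k+2T]$. Otherwise \eqref{eq:v} and \eqref{eq:G1} would give $v(b_k+2T)>\tb$. So the stage does end, and $k_1=\tO(N^{-\eps/4}/\delta)\le\sqrt N$. From now on $g$ denotes its value at the end of the first stage. The weights at that time are $w^\circ_i=\tb+o(1)$.

\subsection{Second stage: the neuron locks to the onset}

Call $(b_k-\lambda,b_{k+1}-\lambda]$ \emph{period} $k$. Using the weights at its start, let $\hat\ell_k$ be the first latency in $[0,L]$ at which $\mu\ge\tb$, or $L$ if there is none. With the same weights, let $\Delta_k=N^{-1/2}(\log N)^C/\max(d,d_1)$, where $C$ exceeds the exponent hidden in \eqref{eq:v}. The period is \emph{regular} if it contains exactly one output spike, at a latency $\ell_k\in[0,L]$ with $|\ell_k-\hat\ell_k|\le\Delta_k$.

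\begin{lemma}\label{lem:locked}
W.o.p., for every afferent $i$ and every run of $n$ consecutive regular periods,
\[
\sum_k\xi_i(b_k+\ell_k)=\tO\Big(\sqrt n+\sum_k\Delta_k\Big).
\]
\end{lemma}
\begin{proof}
Let $\ell_k^\pm$ be $\hat\ell_k\pm\Delta_k$, projected on $[0,L]$. The function $e^tx_i(t)$ is nondecreasing, and $\bar x_i$ has Lipschitz constant $\tO(1)$. In a regular period, therefore,
\[
\xi_i(b_k+\ell_k^-)-\tO(\Delta_k)\le\xi_i(b_k+\ell_k)\le\xi_i(b_k+\ell_k^+)+\tO(\Delta_k).
\]
The times $\ell_k^\pm$ are determined by spikes emitted before period $k$. Up to omitted terms, $\xi_i(b_k+\ell_k^\pm)$ is a centered sum over spikes emitted within that period, with variance $\tO(1)$. This holds whether or not the period is regular. The martingale inequality and a union bound conclude.
\end{proof}

As long as the periods from $k_1$ on are regular, define
\[
u_{k_1}=\tb,\qquad u_{k+1}=\clip\big(u_k-\delta\gamma-\delta fH(\ell_k)\big).
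\]
This is the weight, without noise, of an afferent that has no early spike in the pattern. Indeed the increment of $w_i$ in period $k$, before clipping, is
\begin{equation}\label{eq:incr}
\delta\Big(\sum_{s\in\Pi_i}\kappa(\ell_k-s)-\gamma-fH(\ell_k)+\xi_i(b_k+\ell_k)\Big).
\end{equation}
We fix the following constants, none of which depends on $f$:
\begin{gather*}
\beta=\frac{1-\tb}4,\qquad \ell_0=\min\Big(\frac\beta{21},\ \frac{\tb\,Te^{-L-2T}}6,\ \frac{\Delta t-4T}2\Big),\\
Q=\frac{18T}{\beta\ell_0},\qquad \ell_*=\frac T{6Q}=\frac{\beta\ell_0}{108},\qquad d_0=\min\Big(\frac\tb2,\frac{\ell_*}{16Q}\Big).
\end{gather*}
We require $fL\le\beta$ and $8Qf\le\ell_*\kappa(\ell_*/2)$. Note that $\ell_0<\min(1,2T)$.

\begin{lemma}\label{lem:stage2}
Every period $k\ge k_1$ with $u_k\ge\tb-d_0$ is regular, with $\ell_k\le\ell_0$.
\end{lemma}
\begin{proof}
For $s\in[0,L]$, define at the start of period $k$
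\[
\zeta(s)=\delta\sum_{k_1\le j<k}\kappa(\ell_j-s),\qquad \chi=\min(1,\zeta),\qquad Z(s)=\int_0^s\chi,\qquad \Gamma(s)=\int_0^sg+Z(s).
\]
The function $\Gamma$ is nondecreasing in both $s$ and $k$. We prove the lemma by induction on $k$, together with the invariant
\begin{equation}\label{eq:inv}
\Gamma(\ell_0/2)\ge Qd .
\end{equation}
It holds at $k_1$, because $g\ge cg_0$ and $d\le2d_1$. By induction the earlier latencies are at most $\ell_0<2T$. So $\zeta$ is nonincreasing and vanishes beyond $\ell_0$.

\emph{Step 1: the weights.} Let $\Xi_i=\delta\sum_{k_1\le j<k}\xi_i(b_j+\ell_j)$ and $z_i=\sum_{s\in\Pi_i}\zeta(s)$. Until some weight is clipped at $0$, \eqref{eq:step} gives $d\ge d_1+(k-k_1)\gamma\delta/2$. Hence $\sum_j\Delta_j=\tO(N^{-1/2}/\gamma\delta)$. Lemmas~\ref{lem:locked} and~\ref{lem:fluct} give, respectively,
\begin{equation}\label{eq:Xi2}
\Xi_i=\tO(N^{-\eps/4}),\qquad \tfrac1N\ip{\Xi}{\pi(s)}=\tO\big((k-k_1)\delta N^{-1/2}\big)=\tO(N^{-\eps/2}d).
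\end{equation}
Write
\[
w=w^\circ+(u_k-\tb)\one+\Xi+\psi ,
\]
so that $w_i=u_k+\psi_i+o(1)$. By \eqref{eq:incr}, $\psi_i$ is $z_i$ minus the total loss from clipping at $1$. If afferent $i$ has been clipped, then $\psi_i\ge1-\tb-o(1)$ at its last clipping, and $\psi_i$ has not decreased since. Also $w_i\le1$ forces $\psi_i\le1$. In all cases,
\begin{equation}\label{eq:psi}
2\beta\min(1,z_i)\le\psi_i\le\min(1,z_i).
\end{equation}
So all weights are at least $\tb/2-o(1)$, and the next update cannot be clipped at $0$ either.

\emph{Step 2: the mean response.} By \eqref{eq:psi}, $2\beta\chi(s')\le\psi_i\le\sum_{s\in\Pi_i}\chi(s)$ for every $s'\in\Pi_i$. By Lemma~\ref{lem:pattern}, up to errors $\tO(N^{-1/2})$,
\[
2\beta Z(s)\le\frac{\ip\psi{\nu(s)}}{Nf}\le Z(s)+fsZ(L),\qquad 0\le\frac{\ip\psi\one}N\le fZ(L).
\]
Since $Z$ is concave, $fsZ(L)\le fLZ(s)\le\beta Z(s)$. Recall that $\pi(s)=\nu(s)-fs\one$ and $d\ge d_1$. With \eqref{eq:G1} and \eqref{eq:Xi2} we obtain, uniformly in $s\in[0,L]$ and in $k$,
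\begin{equation}\label{eq:G2}
\beta\Gamma(s)-o(d)\le G(s)\le2\Gamma(s)+o(d).
\end{equation}

\emph{Step 3: the threshold is crossed, and steeply.} For $\ell\le2T$ we have $R=G/2T$. By \eqref{eq:RE}, \eqref{eq:inv} and \eqref{eq:G2},
\[
E(\ell_0)\ge(1-e^{-\ell_0/2})\frac{\beta Qd}{2T}-o(d)\ge2d .
\]
In the other direction, $E(\ell)\le\ell\,\Gamma(\ell)/T+o(d)$ for $\ell\le\ell_0$. So, for such $\ell$,
\begin{equation}\label{eq:cross}
E(\ell)\ge d/2\quad\Longrightarrow\quad\Gamma(\ell)\ge\frac{Td}{3\ell}.
\end{equation}
Once $E$ has reached $d/2$, the monotonicity of $\Gamma$ gives $R\ge\beta d/7\ell_0\ge3d$ until latency $2T$. Hence $E'=R-E\ge d$ until $E$ reaches $2d$. Before the first spike of the period, \eqref{eq:v} reads $v-\tb=E-d+\tO(N^{-1/2})$ for $\ell\ge0$, and no spike is possible for $\ell<0$. The neuron therefore fires at some $\ell_k\le\ell_0$, with $|\ell_k-\hat\ell_k|\le\Delta_k$.

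\emph{Step 4: there is no second spike.} We have $\Gamma\le\ell_0+o(1)$, and the update changes each weight by $\tO(\delta)$. So $|G|\le3\ell_0$ after the update. As $R$ vanishes beyond $L+2T$, the choice of $\ell_0$ gives $|E(\ell)|\le\tb e^{-\ell}/2$ for all $\ell\ge0$. The reset term in \eqref{eq:v} is $(\tb+o(1))e^{-(\ell-\ell_k)}$, which is larger. Thus $v\le m+\tO(N^{-1/2})<\tb$ for the rest of the period.

\emph{Step 5: the invariant survives.} The update increases $d$ by at most $\delta(f+\gamma)\le d$. There are three cases.
\begin{itemize}
\item If $\ell_k\le\ell_*$, then \eqref{eq:cross} gives $\Gamma(\ell_0/2)\ge2Qd$ before the update, which is enough.
\item If $\zeta(\ell_*/4)\ge1/2$, then $\Gamma(\ell_0/2)\ge\ell_*/8\ge2Qd_0$. This is enough, because $d\le d_0+o(1)$ by Step~1.
\item Otherwise, the update raises $\chi$ by at least $\delta\kappa(\ell_*/2)$ on $[\ell_*/4,\ell_*/2]$. It thus raises $\Gamma(\ell_0/2)$ by at least $\delta\ell_*\kappa(\ell_*/2)/4\ge Q\delta(f+\gamma)$.\qedhere
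\end{itemize}
\end{proof}

\subsection{Third stage: the window grows to $\Delta t$}

For $0\le u\le\tb-d_0/2$, define $\ell(u)$ by
\[
u+(1-u)H(\ell(u))=\tb .
\]
As $u$ decreases to $0$, $\ell(u)$ increases from some $\ell_{\min}>0$ to $\Delta t$. Let $\kappa_*>0$ be the minimum of $\kappa$ on $[\ell_{\min}/2,L]$. The function $\ell(\cdot)$ is Lipschitz, with constant $1/((1-\tb)\kappa_*)$. We may assume that
\[
\eta<\min\big(\ell_{\min}/4,\ T\kappa_*/8,\ L-\Delta t,\ (\Delta t-4T)/2\big).
\]
All these constants are independent of $f$, and we take $f_0$ small in terms of them. Put $F_k=\max(\ell_0,\ell(u_k)+\eta)$. Consider three properties of the weights at the start of period $k$:
\begin{enumerate}
\item[(a)] $w_i\ge u_k-o(1)$ for all $i$;
\item[(b)] $w_i\le u_k+o(1)$ if $\Pi_i$ misses $[0,F_k]$;
\item[(c)] $w_i\ge1-o(1)$ if $\Pi_i$ meets $[0,\ell(u_k)-2\eta]$.
\end{enumerate}

\begin{lemma}\label{lem:stage3}
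Let $u=u_k\le\tb-d_0/2$. If (b) holds, then $d\ge d_0/4$, and the neuron does not fire in period $k$ before latency $\ell(u)-\eta/2$. If (a) and (c) hold too, then the period is regular and $\ell_k\le\ell(u)+\eta$.
\end{lemma}
\begin{proof}
Consider the afferents whose pattern meets $[0,F_k]$, and bound their weights by $1$. By Lemma~\ref{lem:pattern}, their background spikes contribute at most $fL+o(1)$ to $\rho$, and so do their pattern spikes in $(F_k,L]$. So (b) gives, at every latency,
\begin{equation}\label{eq:up}
\rho(\ell)\le u+(1-u)\int_0^{F_k}\varphi(\ell-s)\,ds+2fL+o(1).
\end{equation}
In particular $m\le u+2fL+o(1)\le\tb-d_0/4$. Integrating, $\mu(\ell)\le u+(1-u)H(\ell)+2fL+o(1)$. For $\ell\le\ell(u)-\eta/2$, this is at most $\tb-(1-\tb)\kappa_*\eta/2+2fL+o(1)$. For small $f$, this proves the first claim.

Similarly, (a) and (c) give
\begin{equation}\label{eq:low}
\rho(\ell)\ge u+(1-u)\int_0^{\ell(u)-2\eta}\varphi(\ell-s)\,ds-o(1).
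\end{equation}
Integrating, and using $H(t)\le t^2/4T$,
\begin{align*}
\mu(\ell(u)+\eta)&\ge u+(1-u)\big(H(\ell(u)+\eta)-H(3\eta)\big)-o(1)\\
&\ge\tb+(1-u)\big(\kappa_*\eta-9\eta^2/4T\big)-o(1)\ \ge\ \tb+c .
\end{align*}
So the neuron fires by latency $\ell(u)+\eta$. Next, $\int_0^t\varphi=H(t)+\kappa(t)$ and $\varphi\le1/2T$. For $|\ell-\ell(u)|\le\eta$, \eqref{eq:low} therefore gives
\[
\rho(\ell)\ge\tb+(1-u)(\kappa_*-2\eta/T)-o(1)\ge\tb+c .
\]
On this range $\mu'\ge c/2$ as long as $\mu\le\tb+c/2$. Hence $|\ell_k-\hat\ell_k|\le\Delta_k$.

It remains to exclude a second spike. The update changes $\rho$ by $o(1)$, and $\rho\le1+o(1)$ always. Put $h=\max(\ell_0,2\eta)<\Delta t-4T$, so that $F_k-\ell_k\le h$. From the reset until latency $F_k+2T$, \eqref{eq:v} gives
\[
v\le1-e^{-(2T+h)}+o(1)\le1-e^{-(\Delta t-2T)}-c\le\tb-c .
\]
After that, \eqref{eq:up} gives $\rho\le\tb-d_0/4$, and $v$ stays below $\tb$.
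\end{proof}

We now show by induction that (a)--(c) hold whenever $u_k<\tb-d_0$. By Lemmas~\ref{lem:stage2} and~\ref{lem:stage3}, all earlier periods from $k_1$ on are regular, with latencies at most $F_k$. Step~1 of Lemma~\ref{lem:stage2} also gives (b) in the periods with $\tb-d_0\le u_j\le\tb-d_0/2$. Hence
\begin{equation}\label{eq:lat}
\ell_j\ge\ell(u_j)-\eta/2\quad\text{and}\quad\Delta_j=\tO(N^{-1/2})\qquad\text{for all $j<k$ with $u_j\le\tb-d_0/2$.}
\end{equation}
In these periods $\gamma+fH(\ell_j)\ge fH(\ell_{\min}/2)$, so $u$ reaches $0$ after $O(1/\delta)$ of them. Over any $n$ consecutive ones, Lemma~\ref{lem:locked} gives
\begin{equation}\label{eq:noise3}
\delta\sum_j\xi_i(b_j+\ell_j)=\tO\big(\delta\sqrt n+\delta nN^{-1/2}\big).
\end{equation}
Together with \eqref{eq:Xi2}, this shows that all partial noise sums between period $k_1$ and the period at which $u$ reaches $0$ are $\tO(N^{-\eps/4})$.

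We handle clipping by a Lindley-type comparison. Let $a_{j+1}=\clip(a_j+\alpha_j)$ and $a'_{j+1}=\clip(a'_j+\alpha'_j)$. Since $\clip$ is nondecreasing and $1$-Lipschitz, $(a_{j+1}-a'_{j+1})_+\le(a_j-a'_j+\alpha_j-\alpha'_j)_+$. Iterating from any index $j_0$,
\begin{equation}\label{eq:lindley}
a_k-a'_k\le(a_{j_0}-a'_{j_0})_++\max_{j_0\le j\le k}\ \sum_{j\le l<k}(\alpha_l-\alpha'_l).
\end{equation}

\emph{Property (a).} It is trivial if $u_k=0$. Otherwise, apply \eqref{eq:lindley} to $a=u$ and $a'=w_i$ from $k_1$ on, using \eqref{eq:incr} and $\kappa\ge0$.

\emph{Property (b).} If $\Pi_i$ misses $[0,F_k]$, the sum over $\Pi_i$ in \eqref{eq:incr} has vanished in every period since $k_1$. Up to the period at which $u$ reaches $0$, apply \eqref{eq:lindley} to $a=w_i$ and $a'=u$. From that period on, compare $w_i$ with $a'=0$, $\alpha'=0$. By \eqref{eq:noise3}, any $n$ consecutive increments sum to at most $-c\delta n+\tO(\delta\sqrt n)$. This is at most $\tO(\delta)$, whatever $n$.

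\emph{Property (c).} Let $\kappa_\eta$ be the minimum of $\kappa$ on $[\eta,L]$, and look back $n=\lceil2/(\kappa_\eta\delta)\rceil$ periods. Over $n$ periods, $u$ changes by at most $2f/\kappa_\eta+o(1)$. For small $f$, these periods therefore all come after $k_1$, and satisfy $u_j\le\tb-d_0/2$ and $\ell(u_j)\ge\ell(u_k)-\eta/2$. Let $s\in\Pi_i$ with $s\le\ell(u_k)-2\eta$. By \eqref{eq:lat}, $\ell_j-s\in[\eta,L]$ in each of them. Apart from noise, each increment \eqref{eq:incr} is then at least $\delta(\kappa_\eta-f-\gamma)\ge\delta\kappa_\eta/2$. Apply \eqref{eq:lindley} with $a'=w_i$, and with $a$ starting from $0$ and having increments $\delta\kappa_\eta/2$. Then $a_k=1$, and \eqref{eq:noise3} gives (c).

The errors in (a)--(c) come directly from the noise sums. They are $\tO(N^{-\eps/4})$ uniformly in $k$, and do not accumulate along the induction. All periods from $k_1$ on are thus regular, which proves (ii).

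Since $u$ loses at least $\gamma\delta$ per period, it vanishes by period $k_1+\lceil1/\gamma\delta\rceil\le N$. From then on $\ell(u)=\Delta t$ and $F_k=\Delta t+\eta$. By (b) and (c), $w_i-w_i^*=o(1)$, except on the set $\mathcal B$ of afferents with a pattern spike in $(\Delta t-2\eta,\Delta t+\eta]$. We have $|y_i|\le|\Pi_i|+f$. By Lemma~\ref{lem:pattern}, both $|\mathcal B|$ and $\sum_{i\in\mathcal B}|y_i(\ell)|$ are at most $C_2\eta fN$. On the other hand, $\|w^*\|^2$ and $\max_\ell\ip{w^*}{y(\ell)}$ are at least $fN/C_2$. For $f\le1$, the constant $C_2$ depends only on $T,L,\Delta t$. So $\SNR(w)\ge(1-O(\eta))\,\SNR(w^*)$, with a constant independent of $f$. Running the proof with a small enough multiple of $\eta$ gives (iii), and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

In the regime we studied, STDP does find the hidden pattern, and it does build the detector proposed by \citet{M16}. Frequent presentations are not needed. With $N$ synapses, the pattern may occupy a fraction of the time as small as $N^{-1+\eps}$. Beyond the exponent $1$, learning from so few presentations fails for every device with that much memory.

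The proof gives a role to two ingredients of the model. The first is the initial tonic firing. Each output spike adds a snapshot of the input to the weights. Snapshots of noise nearly cancel, while snapshots of the pattern add up. This phase lasts a time of order $1/\gamma\delta$, so a small excess of depression gives a long critical period. This suggests that the sensitivity to the presentation rate seen by \citet{M16} comes from his much stronger depression, although we have not proved this. The second ingredient is jitter. It lets some spikes of potentiated afferents arrive after the output spike, so the mean potential is still rising when it crosses the threshold. The neuron can then fire slightly later as its weights decay, and recruit new afferents. \citet{Danesh} describe a related margin, due to the spread of the output spike time.

Several limits should be kept in mind. The theorem is asymptotic and our $f_0$ is small, so we make no claim at the numerical values used in the simulations. The time constant $\tau$ is given, and only the window is optimized. Depression must match mean potentiation more closely as the pattern gets rarer. The comparison with other learners concerns the weights, read with a shifted threshold. For the neuron's own output to be free of false alarms, we allow $\sqrt N$ presentations. It remains open whether STDP needs the optimal number of presentations when $D$ exceeds $N$, and whether the proof extends to a neuron that learns many patterns at once \citep{MK}.

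\end{document}
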